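# Distributed Online Convex Optimization with Compressed Communication: Tight Problem-Dependent Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed online convex optimization (D-OCO), $n$ learners and a server maintain a common decision. When all messages pass through a $\delta$-contractive compressor, Yang, Li and Zhang (2026) obtain regret $O(\delta^{-1/2}\sqrt T)$ for convex losses and $O(\delta^{-1}\log T)$ for strongly convex losses. They ask whether optimism can improve these bounds for smooth losses. We show that it can, at no cost in the worst-case order.

Firstly, we give an algorithm that retains both bounds and also achieves $O(\delta^{-3/2}\sqrt{V_T}\log^{3/2}(2+\delta^2T/V_T)+\delta^{-1}\log T)$ and $O(\delta^{-1}\log(2+V_T/\delta))$, respectively. Here $V_T$ is the gradient variation of the *global* loss, so the local losses may change arbitrarily. A bound in terms of the empirical gradient variance holds without smoothness. Secondly, we prove lower bounds against adaptive adversaries. They show that both $\delta^{-3/2}$ and the power $3/2$ of the logarithm are necessary in any bound that is uniform in $n$. Finally, on smooth stochastic streams, the same algorithm has a leading regret term that is free of $\delta$ and enjoys linear speedup in $n$.

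## 1 Introduction

D-OCO (Patel et al., 2023) models the training of one model on $n$ data streams. In round $t$, all learners play a point $w^t$ in a convex set $\mathcal W$, and an adversary assigns a convex loss $f_i^t$ to learner $i$. The learners then exchange messages with a server. With $f^t=\frac1n\sum_i f_i^t$, the regret is

$$R_T=\sum_{t=1}^T f^t(w^t)-\min_{w\in\mathcal W}\sum_{t=1}^T f^t(w).$$

Yang, Li and Zhang (2026) introduced the version in which messages are compressed in both directions. Their algorithm, D-FTFCL, has regret $O(\delta^{-1/2}\sqrt T)$ for convex losses and $O(\delta^{-1}\log T)$ for strongly convex losses. To our knowledge, these are the best existing guarantees for this problem.

Those guarantees are the same for easy and hard data. With exact communication, optimistic methods replace $T$ by the gradient variation $V_T$ of smooth losses, which can be far smaller (Chiang et al., 2012). Yang, Li and Zhang leave such an improvement open, because compressed gradients make poor predictions. We therefore ask: *how much can be gained from a predictable global loss when every message is compressed?*

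We propose Distributed Follow-the-Optimistic-Compressed-Leader (D-FTOCL). It chooses the length of each transmission from the prediction errors observed so far, so that the compression error is dominated by the prediction error. The table compares the guarantees. In it, $\Gamma_T=O(T)$ is the cumulative empirical variance of the global gradients, $\log_+x=\log_2(2+x)$, and $\ell_T=\log_+(\delta T)$.

| Losses | D-FTFCL | D-FTOCL: the previous column, and also |
|---|---|---|
| Convex | $\sqrt{T/\delta}$ | $\sqrt{\delta^{-1}\Gamma_T\log_+(T/\Gamma_T)}+\ell_T/\delta$ |
| Convex, smooth | $\sqrt{T/\delta}$ | $\sqrt{V_T}\,\big(\delta^{-1}\log_+(\delta^2T/V_T)\big)^{3/2}+\ell_T/\delta$ |
| Strongly convex, smooth | $\delta^{-1}\log T$ | $\delta^{-1}\log_+(V_T/\delta)$ |
| Convex, smooth, stochastic | $\sqrt{T/\delta}$ | $\sqrt{T/n}+\ell_T/\delta$ |

We also prove that the logarithms in the leading terms of the first two rows cannot be removed. The adversary splits the global gradient into $n$ shares, and the server learns almost nothing until it has all of them. Collecting the shares takes about $\delta^{-1}\log n$ rounds. This determines the minimax regret, in the worst case over $n$, up to absolute constants for a wide range of $V_T$ (Corollary 4.4).

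## 2 Related Work

### 2.1 Distributed Optimization with Compressed Communication

Error feedback (EF) originates with Seide et al. (2014) and is analyzed for general compressors by Karimireddy et al. (2019). Huang et al. (2022) introduce fast compressed communication (FCC), which repeatedly compresses a residual. For smooth offline problems, He et al. (2023) and Gao et al. (2025a) obtain accelerated rates, and Gao et al. (2025b) combine EF with dual averaging.

In online learning over peer-to-peer networks, Yang et al. (2026a) spread compressed transmissions over blocks of rounds. Zhou et al. (2026) simplify their method, and Yang et al. (2026b) improve its dependence on the network. These works give worst-case bounds in $T$. From Yang, Li and Zhang (2026) we take the combination of two-sided EF, blockwise FCC and follow-the-regularized-leader (FTRL). Their blocks have a fixed length. Adaptive epoch lengths appear in Salgia et al. (2023), for a fixed stochastic objective.

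### 2.2 Problem-Dependent Online Convex Optimization

Variance bounds are due to Hazan and Kale (2010), and gradient-variation bounds to Chiang et al. (2012). Rakhlin and Sridharan (2013) develop the general optimistic framework, and Zhang et al. (2022) obtain $O(\log V_T)$ regret under strong convexity. Sachs et al. (2022) interpolate between stochastic and adversarial losses, and Sahu et al. (2026) study a federated version of that model.

Under delayed feedback, Flaspohler et al. (2021) and Hsieh et al. (2022) show that the optimistic step should cover all missing gradients. We use this idea, together with the usual adaptive step size and negative stability terms of optimistic methods. In those two papers, feedback is exact and the delay is given. Here the algorithm chooses the delay, and that choice determines the accuracy of the feedback.

## 3 Preliminaries

We write $x_{1:b}=\sum_{j=1}^b x_j$, and likewise for superscripts. The symbol $\lesssim$ hides absolute constants only. Learner $i$ observes a subgradient $g_i^t$ of $f_i^t$ at $w^t$, and $g^t=\frac1n\sum_i g_i^t$. The adversary is adaptive: it may choose the losses of round $t$ after seeing $w^t$ and the entire past.

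**Assumption 3.1 (convexity).** Every $f_i^t$ is convex on $\mathcal W$.

**Assumption 3.2 (strong convexity).** Every $f_i^t$ is $\mu$-strongly convex on $\mathcal W$, with $\mu>0$.

**Assumption 3.3 (boundedness).** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, contains $0$, and has diameter $D$. At every point of $\mathcal W$, the subgradients supplied for $f_i^t$ have norm at most $G$.

Assumptions 3.2 and 3.3 together imply $\mu D\le2G$.

**Definition 3.4 (compressor).** A random map $\mathcal C$ is $\delta$-contractive, for $\delta\in(0,1]$, if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $x$. Each call uses fresh randomness.

We use the protocol of Yang, Li and Zhang (2026) throughout. In each round, every learner may send one output of $\mathcal C$ to the server, which may then broadcast one output of $\mathcal C$. The common decision is determined by earlier broadcasts and, possibly, shared randomness.

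The procedure $\mathrm{FCC}(x,h)$ starts from $y=0$. In each of $h$ rounds, the sender transmits $\mathcal C(x-y)$ and both ends add it to $y$. The output is the final $y$.

**Lemma 3.5 (Huang et al., 2022, Lemma 2).** For all $x$ and $h$, $\mathbb E\|\mathrm{FCC}(x,h)-x\|^2\le(1-\delta)^h\|x\|^2$.

Our first measure of difficulty needs no further assumption:

$$\Gamma_T=\mathbb E\min_{m\in\mathbb R^d}\sum_{t=1}^T\|g^t-m\|^2\le G^2T.$$

The second uses the following condition, in the style of Sachs et al. (2022).

**Assumption 3.6 (global smoothness).** In round $t$, the adversary first selects a function $F^t$ whose gradient is $\beta$-Lipschitz on $\mathcal W$, and then draws the losses. Given everything before this draw, $\xi^t=g^t-\nabla F^t(w^t)$ has mean zero and second moment at most $\sigma^2$.

The gradient variation is

$$V_T=\mathbb E\sum_{t=2}^T\sup_{w\in\mathcal W}\|\nabla F^t(w)-\nabla F^{t-1}(w)\|^2 .$$

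If the global losses are $\beta$-smooth, we may take $F^t=f^t$ and $\sigma=0$, which gives the usual definition. No smoothness, similarity or slow change is required of the local losses.

## 4 Main Results

We first present the algorithm and its guarantees, and then turn to lower bounds.

### 4.1 Follow-the-Optimistic-Compressed-Leader

The main difficulty is a mismatch of scales. Compression errors are proportional to the *local* gradients, which can be large and erratic even when the global gradient is constant. Blocks of length $\Theta(1/\delta)$ leave a constant relative error, which hides any predictability. Blocks of length $\Theta(\delta^{-1}\log T)$ make this error negligible, but the longer delay spoils both worst-case bounds. The right length depends on the unknown data, and all parties must agree on it.

**Transmission.** Let $L=24\lceil1/\delta\rceil$. Block $b$ has $H_b=k_bL$ rounds, in which the learners play a fixed point $x^b$. Learner $i$ sums its gradients over the block into $z_i^b$. During block $b+1$, these sums travel to the server and back by FCC with EF. All parties then hold the same approximation $s^b$ of $z^b=\frac1n\sum_i z_i^b$.

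**Prediction.** When block $b$ starts, $s^1,\dots,s^{b-2}$ are known. We predict $z^{1:b}$ by

$$p^b=s^{1:b-2}+\frac{H_{b-1}+H_b}{H_{b-2}}\,s^{b-2}\quad(b\ge3),\qquad p^1=p^2=0.\tag{1}$$

Once $s^b$ arrives, everyone scores this prediction by

$$q_b=\min\Big\{k_b^2,\ \frac{\|s^{1:b}-p^b\|^2}{L^2G^2}\Big\}.\tag{2}$$

**Block length.** With $\kappa_b=\log_2^2(2b+4)$, we set

$$A_b=\kappa_b+q_{1:b-2},\qquad k_b=\big\lceil\log_2(2+b/A_b)\big\rceil.\tag{3}$$

Poor predictions thus give blocks of length $O(1/\delta)$, while good predictions give longer blocks and more accurate messages. The rule depends only on the broadcasts, so it needs no additional communication.

**Decision.** The learners play

$$x^b=\arg\min_{w\in\mathcal W}\ \langle p^b,w\rangle+\frac{\gamma_b}2\|w\|^2+\frac\mu2\sum_{j<b}H_j\|w-x^j\|^2 .\tag{4}$$

> **Algorithm 1: D-FTOCL**
>
> Initialize $e_i^0=\hat e^0=0$. For $b=1,2,\dots$:
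>
> 1. All parties compute $A_b$, $H_b$, $p^b$ and $x^b$ by (3), (1) and (4).
> 2. For $H_b$ rounds, learner $i$ plays $x^b$ and accumulates $z_i^b$.
> 3. If $b\ge2$, the following takes place during the same rounds.
>    - *First half.* Learner $i$ sends $v_i^{b-1}=\mathrm{FCC}(e_i^{b-2}+z_i^{b-1},H_b/2)$ and sets $e_i^{b-1}=e_i^{b-2}+z_i^{b-1}-v_i^{b-1}$.
>    - *Second half.* With $v^{b-1}=\frac1n\sum_iv_i^{b-1}$, the server broadcasts $s^{b-1}=\mathrm{FCC}(\hat e^{b-2}+v^{b-1},H_b/2)$ and sets $\hat e^{b-1}=\hat e^{b-2}+v^{b-1}-s^{b-1}$.
>    - *End of the block.* All parties compute $q_{b-1}$ by (2).

In the following theorems, $\Gamma_T$ and $V_T$ may be replaced by any upper bounds on them. A term with a factor $\Gamma_T=0$ or $V_T=0$ is read as zero.

**Theorem 4.1.** Under Assumptions 3.1 and 3.3, run Algorithm 1 with $\mu=0$ and $\gamma_b=LG\sqrt{A_b}/D$. For every $T$, we have $\mathbb E[R_T]\lesssim DG\sqrt{T/\delta}$ and

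$$\mathbb E[R_T]\lesssim D\sqrt{\frac{\Gamma_T}{\delta}\log_+\frac{G^2T}{\Gamma_T}}+\frac{DG}{\delta}\,\ell_T .\tag{5}$$

If Assumption 3.6 also holds, then

$$\mathbb E[R_T]\lesssim D\sqrt{V_T}\left(\frac1\delta\log_+\frac{\delta^2G^2T}{V_T}\right)^{3/2}+D\sigma\sqrt T+\frac{DG+\beta D^2}{\delta}\,\ell_T .\tag{6}$$

**Theorem 4.2.** Under Assumptions 3.2 and 3.3, run Algorithm 1 with $\gamma_b=\mu L$. For every $T$, we have $\mathbb E[R_T]\lesssim G^2\ell_T/(\mu\delta)$. If Assumption 3.6 also holds, then

$$\mathbb E[R_T]\lesssim\frac{G^2}{\mu\delta}\log_+\Big(\frac{V_T}{\delta G^2}+\frac\beta\mu\Big)+\frac{\sigma^2}{\mu}\,\ell_T .\tag{7}$$

**Remark.** The first claims of the two theorems recover the guarantees of D-FTFCL with no extra logarithm. The algorithm does not know $T$, $\Gamma_T$, $V_T$, $\beta$ or $\sigma$. When $\sigma=0$, the bound (7) depends on the horizon only through $V_T$.

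**Remark.** The bound (5) uses only the assumptions of Yang, Li and Zhang (2026). For fixed $\delta$, it is $o(\sqrt T)$ whenever $\Gamma_T=o(T)$. D-FTFCL does not have this property. On the constant loss $Gw$ over $[-D/2,D/2]$, even with the identity compressor, its prescribed step size keeps $|w^t|\le D/4$ for $\Omega(\sqrt{T/\delta})$ rounds when $\delta T\ge1$.

### 4.2 Lower Bounds

Like Yang, Li and Zhang (2026), we use the randomized gossip compressor (Koloskova et al., 2019), which returns its input with probability $\delta$ and zero otherwise. Their argument replaces the waiting time of a message by its mean. However, a message that arrives early lets the learners profit for the rest of an interval. We account for this by subtracting from each gradient its conditional mean given the decisions. The resulting adversary is adaptive, but observes only $w^1,\dots,w^t$.

This correction adds variation, so it must be kept small. We achieve that by hiding the global gradient behind local masks that sum to zero, a device borrowed from secure aggregation (Bonawitz et al., 2017).

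**Theorem 4.3.** Let $\delta\le1/2$, $n\ge55$ and $\tau=\delta^{-1}\ln n\le T$. Fix any domain as in Assumption 3.3 and any algorithm that uses the randomized gossip compressor. There are adversaries playing linear losses with gradient norms at most $G$ such that the following hold.

(a) If $\Gamma\le G^2T/n^2$, one of them ensures $\Gamma_T\le\Gamma$ and $\mathbb E[R_T]\gtrsim D\sqrt{\tau\Gamma}$.

(b) If $n\ge4\ln^2(1/\delta)$ and $V\le G^2T/(n^2\tau^3)$, one of them ensures $V_T\le V$ with $F^t=f^t$, and $\mathbb E[R_T]\gtrsim D\tau^{3/2}\sqrt V$.

**Corollary 4.4.** There is an absolute constant $c>0$ with the following property. Let $\delta\le1/2$ and $G^2\le V\le c\,\delta^4G^2T$. Consider adversaries satisfying Assumptions 3.1, 3.3 and 3.6 with $\sigma=0$, $\beta\le G/D$ and $V_T\le V$. In the worst case over $n$ and over $\delta$-contractive compressors, the minimax expected regret is

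$$\Theta\left(D\sqrt V\Big(\frac1\delta\log\frac{G^2T}{V}\Big)^{3/2}\right).$$

**Theorem 4.5.** Let $\mathcal W=[0,D]$, $G=2\mu D$ and $K=\lfloor\min\{\delta T,V/(3G^2)\}\rfloor$. For any algorithm that uses the randomized gossip compressor, some adversary satisfies Assumptions 3.2, 3.3 and 3.6 with $\beta=\mu$, $\sigma=0$ and $V_T\le V$, and forces

$$\mathbb E[R_T]\ge\frac{G^2}{384\,\mu\delta}\ln\Big(1+\frac K2\Big).$$

**Remark.** Suppose $\delta\le1/2$, $\delta T\ge5$ and $G^2/\delta\le\Gamma\le G^2T$. Theorem 4.3(a), with $n=\max\{55,\lfloor\sqrt{G^2T/\Gamma}\rfloor\}$ and budget $\Gamma/55^2$, matches the first term of (5). For its choice of $G$ and $\beta$, Theorem 4.5 matches Theorem 4.2 whenever $\delta T\ge1$ and $V\ge3G^2/\delta$.

## 5 Application to Distributed Stochastic Convex Optimization

Suppose that learner $i$ draws its losses independently from a fixed distribution $\mathcal D_i$, and independently of the other learners. The distributions may differ arbitrarily. Let $F=\mathbb E f^t$ be $\beta$-smooth, with $\mathbb E[g^t\mid w^t]=\nabla F(w^t)$. Let each local gradient have variance at most $\sigma_0^2$.

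**Corollary 5.1.** In the settings of Theorems 4.1 and 4.2, respectively,

$$\mathbb E[R_T]\lesssim D\sigma_0\sqrt{\frac Tn}+\frac{DG+\beta D^2}\delta\,\ell_T,\qquad \mathbb E[R_T]\lesssim\frac{\sigma_0^2}{\mu n}\,\ell_T+\frac{G^2}{\mu\delta}\log_+\frac\beta\mu .$$

Moreover, the average decision $\bar w=w^{1:T}/T$ satisfies $\mathbb E F(\bar w)-\min_{\mathcal W}F\le\mathbb E[R_T]/T$.

**Remark.** Linear speedup under compression is known for offline methods, and accelerated ones have faster-decaying lower-order terms (He et al., 2023; Gao et al., 2025a). Here it is obtained without retuning, by an online algorithm that also keeps the optimal worst-case regret.

## 6 Conclusion and Future Work

Adapting the block length to the observed prediction error makes optimism effective under bidirectional compression, while preserving the worst-case bounds. Three questions remain. Our lower bounds concern adaptive adversaries only. Corollary 4.4 takes the worst case over $n$, so better bounds may hold for a fixed small $n$. The corollary also leaves open the range $V>c\,\delta^4G^2T$.

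## A Proof of Theorems

### A.1 Proof of Theorem 4.1

We begin with notation and four lemmas, which also serve for Theorem 4.2. The lemmas are proved in Appendix B.

Let $B$ be the block containing round $T$, so that $B\le\bar B:=\lceil T/L\rceil$. Let $I_b$ be the set of rounds of block $b$ that lie in $[T]$, and put $\alpha_b=|I_b|/H_b$. Thus $\alpha_b=1$ for $b<B$.

For the analysis, redefine $z_i^B=\alpha_B^{-1}\sum_{t\in I_B}g_i^t$, and let the transmissions of $z_i^{B-1}$ and $z_i^B$ run to completion. This changes no decision up to round $T$. It defines $s^b,q_b$ for $b\le B$ and $A_b,k_b$ for $b\le B+2$.

Put $U=LG$ and $\lambda_b=\gamma_b+\mu H_{1:b-1}$. Define $a_b$ and $\nu_b$ by $a_{1:b}=A_b$ and $\nu_{1:b}=\kappa_b$ for $b\ge1$. Then $a_b=\nu_b+q_{b-2}$, where $q_j=0$ for $j\le0$.

**Lemma A.1.** The following hold on every sample path.

1. $2\le k_b\le\sqrt{\kappa_b}$, $\ q_b\le\kappa_b\le7b$, and $A_b\le A_{b+1}\le2A_b$.
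2. $2/3\le H_{b+1}/H_b\le3/2$.
3. $\sum_{j\le b}4^{-k_j}\le A_b/2$.
4. For every $\Lambda>0$, $\ A_b\le\Lambda+3\kappa_b+\sum_{j\le b-2:\,A_j>\Lambda}q_j$.
5. $A_b\le26b$.

The total compression error is $e^b=z^{1:b}-s^{1:b}=\frac1n\sum_ie_i^b+\hat e^b$, with $e^b=0$ for $b\le0$. Set

$$\Delta_b=\|e^b\|+5\|e^{b-2}\|+4\|e^{b-3}\|.$$

The prediction error is $r^b=z^{1:b}-p^b$. Its counterpart without compression error is

$$u^b=z^{b-1}+z^b-\frac{H_{b-1}+H_b}{H_{b-2}}z^{b-2}\quad(b\ge3),\qquad u^b=z^{1:b}\quad(b\le2).$$

Call bounded random weights $\rho_1\ge\dots\ge\rho_B\ge0$ *admissible* if $\rho_b$ is determined when block $b$ starts. Sums over $b$ run from $1$ to $B$ unless stated otherwise. The next lemma is the central step: it charges the compression error to the errors $u^b$.

**Lemma A.2.** For $b\le B$,

$$\|r^b\|\le\|u^b\|+\Delta_b,\qquad U\sqrt{q_b}\le\|u^b\|+\Delta_b,\qquad\|u^b\|\le5U\sqrt{q_b}+\Delta_b.\tag{8}$$

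For all admissible weights,

$$\mathbb E\sum_b\rho_b\Delta_b^2\le\frac{U^2}{32}\,\mathbb E\sum_b\rho_ba_b,\tag{9}$$

$$\mathbb E\sum_b\rho_b\Delta_b^2\le\mathbb E\sum_b\rho_b\big(\|u^b\|^2+U^2\nu_b\big).\tag{10}$$

**Lemma A.3.** Let $N=\frac18\sum_{b=2}^B\alpha_b\lambda_{b-1}\|x^b-x^{b-1}\|^2$. On every sample path,

$$R_T\le\frac{\gamma_BD^2}2+\sum_b\frac{\alpha_b\|r^b\|^2}{\lambda_b}-N .$$

For $3\le b\le B$, let $J_b=I_{b-2}\cup I_{b-1}\cup I_b$ and

$$W_b=\sum_{t\in J_b,\,t\ge2}\ \sup_{w\in\mathcal W}\|\nabla F^t(w)-\nabla F^{t-1}(w)\|^2.$$

Then $\mathbb E\sum_{b\ge3}W_b\le3V_T$. For $b\le B$, let $\zeta^b=\alpha_b^{-1}\sum_{t\in I_b}\xi^t$. The set $I_b$ is determined when block $b$ starts, and the $\xi^t$ are martingale differences. Hence

$$\mathbb E\big[\alpha_b\|\zeta^b\|^2\ \big|\ \text{history before block }b\big]\le H_b\sigma^2.\tag{11}$$

**Lemma A.4.** For $3\le b<B$ and every vector $m$, we have $\|u^b\|^2\lesssim H_b\sum_{t\in J_b}\|g^t-m\|^2$. Under Assumption 3.6, for $3\le b\le B$,

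$$\|u^b\|^2\lesssim H_b^3W_b+\beta^2H_b^2\sum_{j=b-1}^{b}\|x^j-x^{j-1}\|^2+\sum_{j=b-2}^b\|\zeta^j\|^2.\tag{12}$$

**Step 1: bounding the regret by $A_B$.** Here $\lambda_b=U\sqrt{A_b}/D$. By (8), $\|r^b\|^2\le50U^2q_b+8\Delta_b^2$. We use the standard inequality $\sum_{b\le m}a_b/\sqrt{A_b}\le2\sqrt{A_m}$. Since $q_b\le a_{b+2}$ and $A_{b+2}\le4A_b$, it gives

$$\sum_b\frac{q_b}{\sqrt{A_b}}\le4\sqrt{A_{B+2}}\le8\sqrt{A_B}.$$

Inequality (9) with $\rho_b=1/\lambda_b$ gives $\mathbb E\sum_b\Delta_b^2/\lambda_b\le\frac{DU}{16}\mathbb E\sqrt{A_B}$. By Lemma A.3 and Jensen's inequality,

$$\mathbb E[R_T]\le401\,DU\sqrt{\mathbb EA_B}-\mathbb EN.\tag{13}$$

**Step 2: discarding the long blocks.** Fix a deterministic $\Lambda\ge\kappa_{\bar B}$, and let $\mathcal J=\{b\le B-2:A_b>\Lambda\}$. Since $A_b=\kappa_b$ for $b\le2$, every $b\in\mathcal J$ is at least $3$. By (3), every $b\in\mathcal J$ also satisfies

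$$H_b\le\tau:=L\big\lceil\log_2(2+\bar B/\Lambda)\big\rceil\le L\sqrt{\kappa_{\bar B}}.$$

Lemma A.1(4) gives $A_B\le4\Lambda+\sum_{b\in\mathcal J}q_b$. Applying (8), and then (9) with $\rho_b=1$, we get

$$U^2\,\mathbb EA_B\le4U^2\Lambda+2\,\mathbb E\sum_{b\in\mathcal J}\|u^b\|^2+\frac{U^2}{16}\mathbb EA_B .$$

We absorb the last term and substitute in (13). For an absolute constant $c_1$,

$$\mathbb E[R_T]\le c_1D\Big(U\sqrt\Lambda+\Big(\mathbb E\sum_{b\in\mathcal J}\|u^b\|^2\Big)^{1/2}\Big)-\mathbb EN.\tag{14}$$

**Step 3: proof of (5).** Choose $\Lambda=\kappa_{\bar B}+\Gamma_T/(LG^2)$. Since $\sqrt{\kappa_{\bar B}}\lesssim\ell_T$ and $\bar B\le1+T/L$,

$$U\sqrt\Lambda\lesssim LG\ell_T+\sqrt{L\Gamma_T},\qquad\tau\lesssim L\log_+(G^2T/\Gamma_T).$$

Each round lies in at most three sets $J_b$. Hence Lemma A.4, with $m=g^{1:T}/T$, gives $\mathbb E\sum_{\mathcal J}\|u^b\|^2\lesssim\tau\Gamma_T$. Now (14) yields (5).

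If $\delta T\ge1$, the right side of (5) is $O(DG\sqrt{T/\delta})$, because $\Gamma_T\le G^2T$ and $\ell_T\lesssim\sqrt{\delta T}$. If $\delta T<1$, then $R_T\le DGT\le DG\sqrt{T/\delta}$.

**Step 4: proof of (6).** Choose $\Lambda=\kappa_{\bar B}(1+\beta D/G)^2+LV_T/G^2$. Then

$$\tau\beta D\le U\sqrt\Lambda\lesssim L(G+\beta D)\ell_T+L^{3/2}\sqrt{V_T},\qquad\tau\lesssim L\log_+(\delta^2G^2T/V_T).$$

For $b\in\mathcal J$ we have $A_{b-2}\ge\Lambda/4$, so $\lambda_{b-1}\ge\lambda_{b-2}\ge\tau\beta/2$. The middle terms of (12) therefore sum over $\mathcal J$ to at most $32\tau\beta N$. The last terms sum to at most $3\sum_b\alpha_b^2\|\zeta^b\|^2$, whose expectation is at most $3\sigma^2T$ by (11). Consequently,

$$\mathbb E\sum_{b\in\mathcal J}\|u^b\|^2\lesssim\tau^3V_T+\tau\beta\,\mathbb EN+\sigma^2T .$$

Substitute this in (14). For any constant $c_2$,

$$c_2D\sqrt{\tau\beta\,\mathbb EN}-\mathbb EN\le c_2^2\tau\beta D^2/4.$$

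Together with $\tau\lesssim L\ell_T$, this proves (6). ∎

### A.2 Proof of Theorem 4.2

Now $\lambda_b=\mu(L+H_{1:b-1})\ge\mu Lb$. Put $S=LG^2/\mu$ and use the admissible weights $\rho_b=\alpha_b/\lambda_b$. Since $\mu D\le2G$, we have $\gamma_BD^2/2\le2S$. Since $\nu_b\lesssim\log(2b)/b$, we have $U^2\sum_b\rho_b\nu_b\lesssim S$. Lemma A.3, (8) and (10) then give

$$\mathbb E[R_T]\le O(S)+4\,\mathbb E\sum_b\rho_b\|u^b\|^2-\mathbb EN.\tag{15}$$

**Early blocks.** Fix an integer $b_0\ge1$, and let $\rho'_b=\mathbf 1\{b\le b_0\}/b$. By (8), and by (9) with the weights $\rho'_b$,

$$\mathbb E\sum_{b\le\min\{b_0,B\}}\rho_b\|u^b\|^2\lesssim S\,\mathbb E\sum_b\rho'_b(q_b+a_b)\lesssim S(1+\ln b_0).\tag{16}$$

The last step is summation by parts, using $a_{1:b}\le26b$ and $q_{1:b}\le A_{b+2}\le78b$. Taking $b_0=\bar B$ proves the first claim.

**Late blocks.** For (7), take $b_0=\lceil c_3(1+\beta/\mu+LV_T/G^2)^2\rceil$, where $c_3\ge4$ is a large absolute constant. We bound the contributions to (15) of the three terms of (12), over $b>b_0$.

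*Variation.* We have $\rho_bH_b^3\le L^2\kappa_b^{3/2}/(\mu b)\lesssim L^2/(\mu\sqrt{b_0})$. The contribution is therefore $O(L^2V_T/(\mu\sqrt{b_0}))=O(S)$.

*Movement.* By Lemma A.1(1),

$$\frac{\beta^2H_b^2}{\lambda_b\lambda_{b-2}}\le\frac{\beta^2\kappa_b}{\mu^2b(b-2)}\le\frac{14}{c_3}.$$

For large $c_3$, the contribution of block $b$ is thus at most $\frac1{16}\sum_{j=b-1}^b\alpha_j\lambda_{j-1}\|x^j-x^{j-1}\|^2$. These terms sum to at most $N$, and are cancelled in (15).

*Noise.* By (11) and the monotonicity of $\rho_b$, the contribution is $O(\sigma^2\,\mathbb E\sum_bH_b/\lambda_b)$. Since $H_1=2L$ and $H_b\le\frac32H_{b-1}$, each ratio $y_b=H_b/(L+H_{1:b-1})$ is at most $2$. Hence $y_b\le2\ln(1+y_b)$, and

$$\sum_b\frac{H_b}{\lambda_b}\le\frac2\mu\ln\Big(1+\frac{H_{1:B}}L\Big)\lesssim\frac{\ell_T}\mu,$$

where we used $H_{1:B}\le2L+\frac52T$. Combining these three bounds with (15) and (16) proves (7). ∎

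### A.3 Proof of Theorem 4.3

**Construction.** Let $H=2\lfloor\tau/8\rfloor$. Since $\tau\ge8$, we have $H\ge2$ and $\tau/8\le H\le\tau/4$. We use $K=\lfloor T/H\rfloor\ge T/(2H)$ epochs of $H$ rounds, followed by zero losses.

Let $v$ be a unit vector along a diameter of $\mathcal W$. Let $\phi_s=\frac2H\min\{s,H-s\}$, so that $\phi_0=\phi_H=0$ and $\phi_{1:H}=H/2$. Fix $\eta\in[0,1]$, to be chosen below, and put $a=G\eta/4$.

For epoch $j$, the adversary independently draws a uniform sign $\epsilon_j$ and masks $X_{j1},\dots,X_{jn}$. Each mask has density $\psi(x)=\cos^2(\pi x/2)$ on $[-1,1]$. The share of learner $i$ is

$$Y_{ji}=X_{ji}-\frac1n\sum_lX_{jl}+\eta\epsilon_j .$$

Let $t$ be the $s$-th round of epoch $j$. Let $\mathcal H_{j,s}$ be generated by $w^1,\dots,w^t$ and the draws of earlier epochs. Define

$$m_{j,s}=\mathbb E[\epsilon_j\mid\mathcal H_{j,s}],\qquad f_i^t(w)=\frac G4\,\phi_s\,(Y_{ji}-\eta m_{j,s})\,\langle v,w\rangle .$$

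This recursion is well defined, because $w^1,\dots,w^t$ depend only on losses of earlier rounds. The local gradients have norm at most $G$, and

$$g^t=a\phi_s(\epsilon_j-m_{j,s})\,v .$$

Within an epoch, $(m_{j,s})_s$ is a martingale with $m_{j,1}=0$.

**The decisions reveal little about the sign.** We claim that

$$\mathbb E\,m_{j,s}^2\le\chi:=\exp(-\sqrt n)+10n^2\eta^2.\tag{17}$$

Let $\omega$ collect the random seeds of the algorithm and all coins of the compressor. It is independent of the adversary's draws. Let $\mathcal S_j$ be the set of learners with at least one successful uplink coin in epoch $j$. Let $\mathcal G_j$ be generated by $\omega$, the draws of earlier epochs, and $(Y_{ji})_{i\in\mathcal S_j}$.

We have $\mathcal H_{j,s}\subseteq\mathcal G_j$, by induction over the rounds. Indeed, suppose that the decisions so far are $\mathcal G_j$-measurable. Then so are the corrections $m_{j,s}$, and hence the losses and messages of the learners in $\mathcal S_j$. The other learners deliver only zeros in this epoch. So the next broadcast and the next decision are measurable too. By Jensen's inequality, it suffices to bound $\mathbb E(\mathbb E[\epsilon_j\mid\mathcal G_j])^2$.

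Since $(1-\delta)^H\ge\exp(-2\delta H)\ge n^{-1/2}$, we have

$$\Pr(\mathcal S_j=[n])\le(1-n^{-1/2})^n\le\exp(-\sqrt n).$$

Now condition on the earlier draws and on a value of $\omega$ for which some learner $i_0$ is not in $\mathcal S_j$. The shares of the other learners are functions of $Z=X_{ji_0}-n\eta\epsilon_j$ and of masks independent of $(Z,\epsilon_j)$. So the conditional second moment is at most $\mathbb E(\mathbb E[\epsilon_j\mid Z])^2$. With $\psi_\pm(x)=\psi(x\pm n\eta)$, this equals

$$\int\frac{(\psi_+-\psi_-)^2}{2(\psi_++\psi_-)}\le\int\big(\sqrt{\psi_+}-\sqrt{\psi_-}\big)^2\le(2n\eta)^2\int\big((\sqrt\psi)'\big)^2=\pi^2n^2\eta^2 .$$

This proves (17).

**Regret.** Suppose $\chi\le1/4$. Since $w^t$ is $\mathcal H_{j,s}$-measurable, $\mathbb Ef^t(w^t)=0$. The cumulative gradient is $\Sigma v$, where

$$\Sigma=a\sum_{j=1}^K\Big(\frac H2\epsilon_j-M_j\Big),\qquad M_j=\sum_{s=1}^H\phi_sm_{j,s}.$$

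Because $\mathbb E[M_j\mid\mathcal H_{j,1}]=0$, the $M_j$ are centered and orthogonal. By (17), $\mathbb EM_j^2\le\chi H^2/4$. Khintchine's inequality, $\mathbb E|\epsilon_{1:K}|\ge\sqrt{K/2}$ (Szarek, 1976), now gives

$$\mathbb E|\Sigma|\ge\frac{aH\sqrt K}2\Big(\frac1{\sqrt2}-\sqrt\chi\Big)\ge\frac{aH\sqrt K}{10}.$$

The values $\langle v,w\rangle$ for $w\in\mathcal W$ fill an interval of length $D$, and $\mathbb E\Sigma=0$. Hence

$$\mathbb E[R_T]=\frac D2\,\mathbb E|\Sigma|\ge\frac{Da\sqrt{HT}}{30}.\tag{18}$$

**Part (a).** Take $a=\sqrt{\Gamma/T}/32$. Then $\eta\le1/(8n)$, so $\chi\le1/4$. Since $\mathbb E(\epsilon_j-m_{j,s})^2\le1$, we have $\Gamma_T\le a^2T\le\Gamma$. By (18), $\mathbb E[R_T]\ge D\sqrt{H\Gamma}/960$.

**Part (b).** Take $a=\frac H3\sqrt{V/T}$. The bound on $V$ and $\tau\ge4H$ give $n^2\eta^2\le1/(36H)$. The bounds on $n$ give $\exp(\sqrt n/2)\ge\max\{1/\delta,2\ln n\}$, so $\exp(\sqrt n)\ge2\tau\ge8H$. Thus $\chi\le1/(2H)\le1/4$.

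With $m_{j,0}=0$, the change of the global gradient in round $s$ of epoch $j$ is

$$a\big[(\phi_s-\phi_{s-1})(\epsilon_j-m_{j,s})-\phi_{s-1}(m_{j,s}-m_{j,s-1})\big]v .$$

The expected squared martingale increments sum to at most $\chi$ in each epoch. Therefore

$$V_T\le Ka^2\Big(\frac8H+2\chi\Big)\le\frac{9Ta^2}{H^2}=V .$$

Finally, (18) gives $\mathbb E[R_T]\ge DH^{3/2}\sqrt V/90$. ∎

### A.4 Proof of Corollary 4.4

Let $x=G^2T/V$, so that $\delta^{-4}/c\le x\le T$. Since $V\ge G^2$,

$$\ell_T\le\log_+x+\log_+(V/G^2)\lesssim(\sqrt V/G)\log x.$$

The upper bound now follows from (6).

For the lower bound, take $n=\lfloor x^{1/10}\rfloor$, and note that $1/\delta\le x^{1/4}$. If $c$ is small enough, then $n\ge\max\{55,4\ln^2(1/\delta)\}$ and

$$\tau\le n^2\tau^3\le x^{19/20}\ln^3x\le x\le T.$$

So Theorem 4.3(b) applies, with $\tau\gtrsim\delta^{-1}\log x$. ∎

### A.5 Proof of Theorem 4.5

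We combine the classical Bayesian argument for the square loss (see Vovk, 2001) with the correction of Section A.3. By scaling, assume $D=1$. Let $H=\lceil1/(4\delta)\rceil\le1/\delta$, so that $K$ epochs of length $H$ fit in $[T]$.

Draw $\theta$ uniformly from $[0,1]$ and, given $\theta$, draw independent Bernoulli$(\theta)$ variables $\epsilon_j$. Let $\theta_j=\mathbb E[\theta\mid\epsilon_1,\dots,\epsilon_{j-1}]=(1+\epsilon_{1:j-1})/(j+1)$. Direct computation gives

$$\theta_{j+1}-\theta_j=\frac{\epsilon_j-\theta_j}{j+2},\qquad\mathbb E(\theta-\theta_j)^2=\frac1{6(j+1)},\qquad\mathbb E(\epsilon_j-\theta_j)^2=\frac{j+2}{6(j+1)} .$$

In a round $t$ of epoch $j$, let

$$m^t=\mathbb E[\epsilon_j\mid\epsilon_1,\dots,\epsilon_{j-1},w^1,\dots,w^t],\qquad y^t=\theta_j+\epsilon_j-m^t\in[-1,2].$$

After epoch $K$, let $y^t=\theta$. Every learner receives the loss $\frac\mu2(w-y^t)^2$, whose derivative has magnitude at most $2\mu=G$.

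Within an epoch, $m^t$ is a martingale in $[0,1]$, so it contributes at most $\mu^2$ to $V_T$. The end of an epoch contributes at most $9\mu^2$. Hence $V_T\le10K\mu^2\le V$.

We compare with the fixed decision $\theta$. Rounds after epoch $K$ contribute nonnegative regret. In epoch $j$, the mean of $y^t$ under the conditioning that defines $m^t$ is $\theta_j$. Therefore $\mathbb E(w^t-y^t)^2\ge\mathbb E(\theta_j-y^t)^2$, and

$$\begin{aligned}\mathbb E\big[(w^t-y^t)^2-(\theta-y^t)^2\big]&\ge2\,\mathbb E\big[(\theta-\theta_j)(\epsilon_j-m^t)\big]-\frac1{6(j+1)}\\&=\frac{2\,\mathbb E(\epsilon_j-m^t)^2}{j+2}-\frac1{6(j+1)} .\end{aligned}$$

For the equality, note that $m^t$ is a function of $(\omega,\epsilon_1,\dots,\epsilon_j)$, with $\omega$ as in Section A.3. So we may replace $\theta$ by $\theta_{j+1}$. We then use that $\epsilon_j-m^t$ is orthogonal to $m^t-\theta_j$.

With probability at least $1-\delta(H-1)\ge3/4$, the first $H-1$ broadcasts of the epoch all fail. This event depends only on $\omega$, and on it $m^t$ is a function of $(\omega,\epsilon_1,\dots,\epsilon_{j-1})$. Hence $\mathbb E(\epsilon_j-m^t)^2\ge\frac34\mathbb E(\epsilon_j-\theta_j)^2$, and the last display is at least $1/(12(j+1))$. Summing over the rounds gives

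$$\mathbb E[R_T]\ge\frac{\mu H}{24}\sum_{j=1}^K\frac1{j+1}\ge\frac{\mu}{96\,\delta}\ln\Big(1+\frac K2\Big).$$

Since $G=2\mu$, this is the claim. ∎

### A.6 Proof of Corollary 5.1

By independence across learners, Assumption 3.6 holds with $F^t=F$ and $\sigma^2=\sigma_0^2/n$. Then $V_T=0$, and (6) and (7) give the regret bounds. For a minimizer $w^\star$ of $F$, convexity yields

$$T\,\mathbb E[F(\bar w)-F(w^\star)]\le\mathbb E\sum_t\big(f^t(w^t)-f^t(w^\star)\big)\le\mathbb E[R_T].\qquad∎$$

## B Proof of Supporting Lemmas

### B.1 Proof of Lemma A.1

(1) Since $A_b\ge1$, we have $2\le k_b\le1+\log_2(2+b)=\sqrt{\kappa_b}$. Thus $q_b\le\kappa_b$. The function $b\mapsto\log_2^2(2b+4)$ is positive, increasing and concave on $[0,\infty)$. Hence $\kappa_b\le b\kappa_1\le7b$, and

$$0\le A_{b+1}-A_b\le\kappa_{b+1}-\kappa_b+\kappa_{b-1}\le\kappa_b\le A_b .$$

(2) By (1), consecutive values of $2+b/A_b$ differ by a factor of at most $2$. So $|k_{b+1}-k_b|\le1$, and both numbers are at least $2$.

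(3) For $j\le b$, we have $4^{-k_j}\le(2+j/A_b)^{-2}$. The sum is at most $\int_0^\infty(2+x/A_b)^{-2}dx=A_b/2$.

(4) The indices $j\le b-2$ with $A_j\le\Lambda$ form an initial segment $\{1,\dots,m\}$. If it is nonempty, then $q_{1:m}\le A_m+q_{m-1}+q_m\le\Lambda+2\kappa_b$. The claim follows from (3) in Section 4.1.

(5) Apply part 4 with $\Lambda=b$. If $A_j>b\ge j$, then $k_j=2$ and $q_j\le4$. Hence $A_b\le b+21b+4b$. ∎

### B.2 Proof of Lemma A.2

For $b\ge3$, let $c_b=(H_{b-1}+H_b)/H_{b-2}$, which is at most $4$ by Lemma A.1(2). By (1),

$$r^b-u^b=e^{b-2}+c_b(e^{b-2}-e^{b-3}).$$

For $b\le2$, we have $r^b=u^b$. Thus both $r^b$ and $s^{1:b}-p^b=r^b-e^b$ lie within distance $\Delta_b$ of $u^b$. This gives the first two inequalities of (8), and the third when $q_b<k_b^2$. When $q_b=k_b^2$, the third follows from $\|u^b\|\le2G(H_{b-1}+H_b)\le5Uk_b$, with $H_0=0$.

For (9), define

$$P_b=\frac1n\sum_i\|e_i^b\|^2+\|\hat e^b\|^2,\qquad Y_b=\frac1n\sum_i\|e_i^{b-1}+z_i^b\|^2 .$$

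Let $\mathbb E_b$ condition on the history just before the transmission of the vectors $z_i^b$. This history determines $P_{b-1}$, $Y_b$, $H_{b+1}$, $\rho_b$ and the event $\{b\le B\}$. The contraction factor of that transmission is

$$\vartheta_b=(1-\delta)^{H_{b+1}/2}\le\exp(-12k_{b+1})\le\exp(-8k_b).$$

On the uplink, Lemma 3.5 gives $\mathbb E_b\frac1n\sum_i\|e_i^b\|^2\le\vartheta_bY_b$, and therefore $\mathbb E_b\|v^b\|^2\le4Y_b$. On the downlink, it gives $\mathbb E_b\|\hat e^b\|^2\le\vartheta_b(2\|\hat e^{b-1}\|^2+8Y_b)$. Since $\|z_i^b\|\le k_bU$,

$$\mathbb E_bP_b\le18\vartheta_b(P_{b-1}+k_b^2U^2)\le\tfrac12P_{b-1}+18U^2k_b^2\exp(-8k_b).$$

In particular, all expectations below are finite. We multiply by $\rho_b$, sum over $b$, and use $\rho_b\le\rho_{b-1}$ and $P_0=0$. This yields

$$\mathbb E\sum_b\rho_bP_b\le36U^2\,\mathbb E\sum_b\rho_bk_b^2\exp(-8k_b).$$

By the Cauchy–Schwarz inequality, $\Delta_b^2\le10(\|e^b\|^2+5\|e^{b-2}\|^2+4\|e^{b-3}\|^2)$. Also $\|e^b\|^2\le2P_b$. As the weights are nonincreasing, $\sum_b\rho_b\Delta_b^2\le200\sum_b\rho_bP_b$.

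For $k\ge2$, we have $7200k^2\exp(-8k)\le4^{-k}/16$: this holds at $k=2$, and $k^24^k\exp(-8k)$ is decreasing. Therefore

$$\mathbb E\sum_b\rho_b\Delta_b^2\le\frac{U^2}{16}\,\mathbb E\sum_b\rho_b4^{-k_b}\le\frac{U^2}{32}\,\mathbb E\sum_b\rho_ba_b .$$

The last step is summation by parts with Lemma A.1(3). This proves (9).

Finally, $a_b=\nu_b+q_{b-2}$, the monotonicity of the weights and (8) give

$$U^2\sum_b\rho_ba_b\le\sum_b\rho_b\big(U^2\nu_b+2\|u^b\|^2+2\Delta_b^2\big).$$

Substituting in (9) and absorbing the terms $\Delta_b^2$ proves (10). ∎

### B.3 Proof of Lemma A.3

This is the usual analysis of optimistic FTRL, adapted to an incomplete last block. Let $w^\star$ be the best decision in hindsight, and put

$$Q_m=\sum_{b\le m}\Big(\langle z^b,x^b-w^\star\rangle-\frac{\mu H_b}2\|x^b-w^\star\|^2\Big).$$

By convexity or strong convexity, $R_T\le(1-\alpha_B)Q_{B-1}+\alpha_BQ_B$.

Set $\gamma_0=\lambda_0=\gamma_1$. Let $\Psi_b$ be the objective in (4), and let $y^b$ minimize

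$$\Phi_b(w)=\langle z^{1:b},w\rangle+\frac{\gamma_b}2\|w\|^2+\frac\mu2\sum_{j\le b}H_j\|w-x^j\|^2$$

over $\mathcal W$. Since $\Phi_0(y^0)=0$ and $\Phi_m(y^m)\le\Phi_m(w^\star)$,

$$Q_m\le\frac{\gamma_mD^2}2+\sum_{b\le m}\big(\langle z^b,x^b\rangle+\Phi_{b-1}(y^{b-1})-\Phi_b(y^b)\big).$$

Both $\Phi_b$ and $\Psi_b$ are $\lambda_b$-strongly convex. We have $\Phi_b\ge\Psi_b+\langle r^b,\cdot\rangle$. Because $\gamma_b$ is nondecreasing, we also have $\Psi_b\ge\Phi_{b-1}+\langle z^b-r^b,\cdot\rangle$. The optimality of $x^b$ and $y^{b-1}$ then gives

$$\Phi_b(y^b)\ge\Psi_b(x^b)+\langle r^b,y^b\rangle+\frac{\lambda_b}2\|x^b-y^b\|^2,$$

$$\Psi_b(x^b)\ge\Phi_{b-1}(y^{b-1})+\langle z^b-r^b,x^b\rangle+\frac{\lambda_{b-1}}2\|x^b-y^{b-1}\|^2 .$$

Applying Young's inequality to $\langle r^b,x^b-y^b\rangle$, the $b$-th summand is at most

$$\frac{\|r^b\|^2}{\lambda_b}-\frac{\lambda_b}4\|x^b-y^b\|^2-\frac{\lambda_{b-1}}4\|x^b-y^{b-1}\|^2 .$$

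Since $\|x^{b-1}-y^{b-1}\|^2+\|x^b-y^{b-1}\|^2\ge\frac12\|x^b-x^{b-1}\|^2$, we obtain

$$Q_m\le\frac{\gamma_mD^2}2+\sum_{b\le m}\frac{\|r^b\|^2}{\lambda_b}-\frac18\sum_{b=2}^m\lambda_{b-1}\|x^b-x^{b-1}\|^2 .$$

Combining the cases $m=B-1$ and $m=B$ with weights $1-\alpha_B$ and $\alpha_B$ proves the lemma. ∎

### B.4 Proof of Lemma A.4

With $\bar g^j=z^j/H_j$, the average of $g^t$ over $I_j$, we have

$$u^b=\sum_{j=b-1}^bH_j(\bar g^j-\bar g^{b-2}).$$

Lemma A.1(2) gives $|J_b|\le5H_b$. The expression for $u^b$ is unchanged if $m$ is subtracted from every gradient. For $b<B$, this gives $\|u^b\|\le4\sum_{t\in J_b}\|g^t-m\|$. The first claim follows from the Cauchy–Schwarz inequality.

For (12), write $g^t=\nabla F^t(w^t)+\xi^t$. The noise contributes $\zeta^{b-1}+\zeta^b-c_b\zeta^{b-2}$ to $u^b$, where $c_b\le4$ is as in Section B.2. The remaining part of $\bar g^j-\bar g^{b-2}$ is an average of vectors $\nabla F^t(x^j)-\nabla F^{t'}(x^{b-2})$, with $t\in I_j$ and $t'\in I_{b-2}$. By telescoping from $t'$ to $t$, the Cauchy–Schwarz inequality and smoothness, each such vector has norm at most

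$$\sqrt{5H_bW_b}+\beta\|x^j-x^{b-2}\|.$$

Multiplying by $H_j\le\frac32H_b$, summing over $j\in\{b-1,b\}$ and squaring gives (12). ∎
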